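# Leverage Conditions for Outlier Resistance in Polynomial Time: A Progressive Algorithm and Matching Low-Degree Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Fast methods for regression with gross outliers need a condition that limits the leverage of the design. We ask how weak this condition can be. We consider the mean-shift linear model with a known bound on the number of outliers, and all conditions that restrict the sorted magnitudes of fitted-value vectors and keep the model stably identifiable. One family of obstructions, called traps, governs the answer.

If a condition stays away from all traps, a progressive algorithm converges geometrically from any starting point to the minimax rate. Its iterations take polynomial time, with a very large exponent. Otherwise, every small relaxation of the condition admits designs on which estimation solves a testing problem that is hard for polynomials of degree proportional to the sample size. Extending this lower bound to all efficient algorithms requires a conjecture, which we state.

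For restricted isometry of the hat matrix, we obtain a variational formula for the threshold and determine its order. The threshold is strictly below what least absolute deviations requires, by an unbounded factor when the isometry order approaches the sample size.

## 1 Introduction

A few gross errors at high-leverage points can ruin a regression fit. We study the mean-shift model
$$
y=X\beta^*+\gamma^*+\eta,\qquad \|\gamma^*\|_0\le o, \tag{1}
$$
where $X\in\mathbb R^{n\times p}$ is a fixed design of rank $p$, the bound $1\le o\le n/2$ is known, and $\eta$ is noise. The positions and sizes of the outliers are arbitrary. Least trimmed squares minimizes
$$
F(\beta)=\min_{\|\gamma\|_0\le o}\|y-X\beta-\gamma\|_2^2. \tag{2}
$$
She, Wang and Shen (2021) showed that a global minimizer estimates $X\beta^*+\gamma^*$ at the minimax rate $\sigma^2\{p+o\log(en/o)\}$ under sub-Gaussian noise of scale $\sigma$.

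Their fast algorithm needs more. Let $H$ be the hat matrix, and consider the restricted isometry property (RIP)
$$
\|H\Delta\|_2^2\le(1-\varepsilon)\|\Delta\|_2^2\quad\text{whenever }\|\Delta\|_0\le(1+\vartheta)o. \tag{3}
$$
Without shrinkage, their analysis of quantile thresholding requires $\varepsilon\gtrsim\vartheta^{-1/2}$. They proposed progressive trimming and asked how far computation can relax both this requirement and the need for a good start.

Several partial answers are known. The order $\varepsilon\gtrsim1/\vartheta$ suffices for refined thresholding methods (Liu and Barber, 2020; Axiotis and Sviridenko, 2022). It also suffices for $\ell_1$ minimization, whose sharp RIP constant was found by Cai and Zhang (2014). These results describe particular methods.

Evidence against all efficient methods is available for sparse regression with small restricted eigenvalues (Zhang et al., 2014; Buhai et al., 2024). Other work on algorithms and computational barriers assumes Gaussian covariates (Diakonikolas et al., 2019, 2026; Karmalkar and Price, 2019; Adil et al., 2026). To our knowledge, no earlier result decides which conditions on a fixed design make resistant estimation tractable.

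This paper makes three contributions.

a) We define a family of obstructions, called traps. On every stably identifiable design that avoids them, a polynomial-time iteration attains the minimax rate from any start (Theorem 1).

b) Every trap compatible with identifiability yields regression problems that are hard for low-degree tests (Theorem 2). This gives a dichotomy for leverage conditions, up to arbitrarily small relaxations (Corollary 1). Hardness for all efficient algorithms is conditional on Conjecture 1.

c) For (3) with $\vartheta\ge1$, the resulting threshold has order $\vartheta^{-1}\{1-(1+\vartheta)o/n\}^3$ (Theorem 3). Least absolute deviations (LAD) does not attain it.

Section 2 introduces profiles and traps. Section 3 presents the algorithm, and Section 4 the lower bound. Section 5 treats restricted isometry. Proofs are collected in the appendix.

**Notation.** Let $V$ be the column space of $X$. Each row receives mass $1/o$. For $f\in\mathbb R^n$, write $\mathsf Pf=o^{-1}\sum_if_i$ and $\|f\|_{\mathsf P}^2=\mathsf Pf^2$. Operations on vectors are componentwise, and $a\wedge b=\min(a,b)$. The positive part of a symmetric matrix $A$ is $A_+$.

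The variable $Z$ is standard normal, has density $\varphi$, and is independent of everything else. Unless stated otherwise, constants in $O(\cdot)$ and $\lesssim$ are absolute. Running times count real arithmetic operations and eigendecompositions.

## 2 Leverage Profiles vs. Traps

For a nonzero square-integrable function $f$ on a finite measure space, define
$$
W_f(\lambda)=\int f^2\wedge\lambda,\qquad 
T_f(t)=\frac{\sup_{\lambda\ge0}\{W_f(\lambda)-\lambda t\}}{\int f^2},\quad t>0 .
$$
We call $T_f$ the *profile* of $f$. It is the share of $\int f^2$ that remains after deleting mass $t$ where $|f|$ is largest, splitting an atom if necessary. Profiles are convex, nonincreasing and take values in $[0,1]$. We compare them by
$$
\operatorname{dist}(T,T')=\inf\{\delta\in(0,1]:|T-T'|\le\delta\text{ on }[\delta,1/\delta]\}.
$$

Vectors are regarded as functions under $\mathsf P$, so the profile of a vector records its sorted magnitudes up to scale. Given a set $\mathcal C$ of profiles, call $X$ *$\mathcal C$-regular* if $T_v\in\mathcal C$ for every nonzero $v\in V$. For a given ratio $n/o$, kurtosis bounds, small-ball conditions and norm equivalences all have this form.

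So does (3). Say that $X$ satisfies $\mathrm{RIP}(t,\varepsilon)$ if $T_v(t)\ge\varepsilon$ for all nonzero $v\in V$. When $to$ is an integer, this is (3) with $t=1+\vartheta$, because $\|HD\|_2=\|DH\|_2$ for a coordinate projection $D$. By *stable identifiability* we mean $\mathrm{RIP}(2,\delta)$ for a fixed $\delta>0$.

**Definition 1.** A *trap* is a finite list of types $(\nu_j,\xi_j,a_j)$. Here $\nu_j>0$, $a_j\in\mathbb R$, and $\xi_j$ is a finitely valued random variable with mean zero and variance $s_j^2>0$. We require
$$
\sum_j\nu_j\Pr(\xi_j\ne a_j)\le1,\qquad \sum_j\nu_js_j^2=1 .
$$
Its *mass* is $M=\sum_j\nu_j$. Give type $j$ mass $\nu_j$, and let $T_\theta$ be the profile of
$$
f_\theta=\xi_j\cos\theta+s_jZ\sin\theta,\qquad 0\le\theta\le\pi/2 .
$$

Think of type $j$ as a group of rows with common residual $a_j$, and of $\xi_j$ as the error in their fitted values. Rows with $\xi_j\neq a_j$ are outliers. The zero mean hides the error from every statistic that is linear in the design rows of a group. To hide it from quadratic statistics as well, $V$ must contain many other directions with the same group variances. A random combination of these directions produces the Gaussian term.

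**Definition 2.** The design is *$\delta$-trapped* if some trap of mass at most $n/o$ has the following property: for every $\theta$, there is a nonzero $v\in V$ with $\operatorname{dist}(T_v,T_\theta)\le\delta$. Otherwise it is *$\delta$-trap-free*.

## 3 Progressive Reweighting

Fix $\delta\in(0,1)$ and put $h=c\delta^4$, where $c$ is a small absolute constant.

### 3.1 Search directions

For $a\in(0,1)$, the *$a$-bins* of the real line are $[-a,a]$, the set $\{|x|>1/h\}$, and the intervals into which the points $\pm(1+h)^l$, $l\in\mathbb Z$, cut the remainder.

A *weight vector* is a positive $m\in\mathbb R^n$ with $\mathsf Pm=1$. It serves as a guess for the squared errors of the fitted values. Given residuals $r$, group the rows into *cells* according to the $h^2$-bin of $r_i$ and the $h^5$-bin of $m_i$. There are at most $h^{-3}$ cells.

Grow a tree of weight vectors to depth $\lceil2h^{-2}\log n\rceil$, starting from $m\equiv o/n$. At each node, do the following.

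1. With $H_c=H\operatorname{diag}(c)H$, find $c^*\in[-1,1]^n$ that maximizes, within $h$, the concave function
$$
\Phi(c)=\mathsf P(cm)-h^6\operatorname{tr}(H_c)_+ .
$$
2. Record $H1_B$ for every cell $B$, the vector $H(r1_{\{|r|\le h^2\}})$, and an orthonormal eigenbasis for the positive eigenvalues of $H_{c^*}$.
3. Create the child $me^{hc}/\mathsf P(me^{hc})$ for $c=-c^*$, and for every sign vector $c$ that is constant on cells.

Let $\mathcal D(r)\subset V$ consist of the nonzero recorded vectors, scaled to unit Euclidean length. The branching factor depends only on $\delta$, and step 1 can be done by projected subgradient ascent. Hence $\mathcal D(r)$ is computable in time $n^{O_\delta(1)}$.

The ingredients have precedents. Means and covariances within slices come from Li (1991) and Cook and Weisberg (1991), and were used iteratively for Gaussian covariates by Diakonikolas et al. (2025). The weight update is the boosting argument behind multicalibration (Trevisan et al., 2009; Hébert-Johnson et al., 2018). Searching a leading eigenspace resembles subspace enumeration (Arora et al., 2015). The new point is that failure of all these directions forces a trap into the column space.

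### 3.2 The iteration and its accuracy

Choose any $\beta^{(0)}$. If $F(\beta^{(0)})=0$, keep it. Otherwise, at stage $k$ put
$$
A_k=4^{-k}F(\beta^{(0)}),\qquad R=2\sqrt{A_k/\delta},\qquad \zeta=\sqrt\delta/8 .
$$
A *move* from $b$ changes $Xb$ by $\pm h^4\zeta Ru$, where
$$
u\in\mathcal D\big(\sqrt o\,(y-Xb)/R'\big),\qquad R'\in\{R,R/2,R/4,\dots\},\quad R'\ge\zeta R .
$$
Let $\beta^{(k+1)}$ minimize $F$ among the points reachable from $\beta^{(k)}$ in at most $\lceil h^{-8}\zeta^{-2}\rceil$ moves, including $\beta^{(k)}$ itself. Let $\gamma^{(k)}$ keep the $o$ entries of $y-X\beta^{(k)}$ with largest magnitude.

**Theorem 1.** *Suppose that $X$ satisfies $\mathrm{RIP}(2,\delta)$ and is $\delta$-trap-free. Each stage takes time $n^{O_\delta(1)}$. For all $\beta^*,\gamma^*,\eta$ in (1), every start, and every $k\ge0$,*
$$
\|X(\beta^{(k)}-\beta^*)\|_2^2+\|\gamma^{(k)}-\gamma^*\|_2^2\le C_\delta\{4^{-k}F(\beta^{(0)})+\mathcal E\}, \tag{4}
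$$
*where $\mathcal E=\|H\eta\|_2^2+\max_{|I|\le o}\|\eta_I\|_2^2$ and $C_\delta$ depends only on $\delta$.*

For a centered sub-Gaussian noise vector of scale $\sigma$, the usual net bound gives
$$
\mathbb E\,\mathcal E\lesssim\sigma^2\{p+o\log(en/o)\}.
$$
This is the minimax order on every design, as the Gaussian submodels $\gamma^*=0$ and $\beta^*=0$ show. It is reached once $4^k\ge F(\beta^{(0)})/\sigma^2$.

The iteration uses only $o$ and $\delta$ in addition to the data. Its running-time exponent is very large, so Theorem 1 establishes tractability and does not supply a practical routine.

## 4 Computational Lower Bounds and a Dichotomy

A statistic has *row degree* at most $D$ if it is a sum of square-integrable functions, each involving at most $D$ observations. This class contains the polynomials of degree $D$. Bounds against it are a standard form of evidence for hardness (Brennan et al., 2021; Kunisky et al., 2022).

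**Theorem 2.** *Fix a trap of mass $M>2$, and fix $\delta,B>0$. There are constants $c_0,c_1,\sigma>0$ with the following property. Let $o\to\infty$, with $p\le c_0o$ and $p^3/o^2\to\infty$. Then there are laws $\mathbb P,\mathbb Q$ for data with $n\le Mo$ rows such that:*

*a) Under $\mathbb P$, we have $y=X\beta^*+\gamma^*+\eta$, where $\eta\sim N(0,\sigma^2I)$ is independent of $(X,\beta^*,\gamma^*)$. With probability tending to one, $X$ has rank $p$, $\|\gamma^*\|_0\le o$, and the profile of every nonzero $v\in V$ is within $\delta$ of some $T_\theta$.*

*b) Suppose that an estimator satisfies $\|X(\hat\beta-\beta^*)\|_2^2\le Bn\sigma^2$ with $\mathbb P$-probability at least $1/2$. Then thresholding $F(\hat\beta)$ distinguishes $\mathbb P$ from $\mathbb Q$ with asymptotic advantage at least $1/2$.*

*c) Uniformly over statistics $f$ of row degree at most $c_1p^3/o^2$ with $\operatorname{Var}_{\mathbb Q}f=1$, we have $\mathbb E_{\mathbb P}f-\mathbb E_{\mathbb Q}f\to0$.*

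The construction uses the hidden-direction method of Diakonikolas et al. (2017, 2019). Given its type and response, a row is Gaussian except in one direction, where its first two moments still match the Gaussian ones. The law of this hidden coordinate is fixed and has finite $\chi^2$ divergence from the Gaussian. Such problems are believed to need a superlinear number of observations for efficient detection (Damian et al., 2024). We use only the following case.

**Conjecture 1.** *For fixed construction parameters and $p\asymp o$, no polynomial-time test distinguishes the laws constructed in Appendix A.2 with advantage bounded away from zero.*

Since $p+o\log(en/o)\le2n$, an estimator attaining the minimax rate meets the requirement in b) for some $B$. We can therefore combine the two theorems. Let $\mathcal C^\delta$ be the $\delta$-neighborhood of $\mathcal C$, and put
$$
\operatorname{gap}(\mathcal C)=\inf_{\text{traps}}\ \sup_\theta\ \operatorname{dist}(T_\theta,\mathcal C).
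$$

**Corollary 1.** *Let $\mathcal C$ be a nonempty set of profiles with $\inf_{T\in\mathcal C}T(2)>0$.*

*i) If $\operatorname{gap}(\mathcal C)>0$, then for some $\delta>0$ the conclusion of Theorem 1 holds on every $\mathcal C^\delta$-regular design.*

*ii) If $\operatorname{gap}(\mathcal C)=0$, then for every $\delta>0$ the designs in Theorem 2 can be taken $\mathcal C^\delta$-regular with probability tending to one. Under Conjecture 1, no polynomial-time estimator attains the minimax rate for $X\beta^*$ on all $\mathcal C^\delta$-regular designs.*

In ii), the rate is $\sigma^2\{p+o\log(en/o)\}$ with any fixed constant factor. The form of the result recalls Raghavendra (2008), where the obstructions to one algorithm for constraint satisfaction become hard instances.

## 5 The Restricted Isometry Threshold

For $t=1+\vartheta\ge2$ and $t<N\le\infty$, define
$$
\varepsilon^\#(t,N)=\sup_{\text{traps of mass}\le N}\ \inf_\theta\ T_\theta(t).
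$$

**Theorem 3.** *Consider the designs with $n/o\le N$ that satisfy $\mathrm{RIP}(t,\varepsilon)$.*

*a) If $\varepsilon>\varepsilon^\#(t,N)$, Theorem 1 applies to all of them, with $\delta$ depending only on $(t,N,\varepsilon)$. If $0<\varepsilon<\varepsilon^\#(t,N)$, they include hard designs as in Theorem 2.*

*b) Up to absolute constants, $\varepsilon^\#(t,N)\asymp t^{-1}(1-t/N)^3$.*

*c) For every $N$, $\varepsilon^\#(t,N)\le1/(2+\sqrt{2\pi e}\,\vartheta)$.*

**Remark 1 (Comparison with LAD).** Take $t<M\le N$ with $Mo$ an integer. Let $X$ be one column with $o$ entries equal to $M-1$ and $(M-1)o$ entries equal to one. It satisfies $\mathrm{RIP}(t,\varepsilon)$ with
$$
\varepsilon=\frac{M-t}{M(M-1)}.
$$
Let $\beta^*=0$ and $\eta=0$, and shift the first $o$ responses by $(M-1)L$. Every $\beta\in[0,L]$ is then a LAD solution.

For $N=\infty$, the supremum of these values of $\varepsilon$ is $(\sqrt{1+\vartheta}-\sqrt\vartheta)^2$, which corresponds to the bound of Cai and Zhang (2014). It exceeds $1/(2+4\vartheta)$, and hence exceeds $\varepsilon^\#$ because $\sqrt{2\pi e}>4$. For $N\le2t$, taking $M$ near $N$ shows that LAD fails at $\varepsilon\asymp t^{-1}(1-t/N)$. Theorem 3 improves on this by the factor $(1-t/N)^2$.

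**Remark 2 (A condition for which LAD is optimal).** Suppose that $\|v\|_1\ge\kappa\sqrt o\,\|v\|_2$ on $V$. Without noise, LAD recovers $\beta^*$ when $\kappa>2$ (Kashin and Temlyakov, 2007), while $\kappa>\sqrt2$ already gives identifiability. Theorem 2 supplies hard designs for every $\kappa<2$, as shown in Appendix A.4.

## 6 Summary

We studied leverage conditions that restrict the sorted magnitudes of fitted values and ensure stable identifiability. Separation from traps gives the minimax rate in polynomial time from any start. When separation fails, arbitrarily small relaxations admit problems that are hard for low-degree tests. For restricted isometry, this locates a threshold strictly beyond the reach of LAD.

It remains open to make the algorithm practical, to replace Conjecture 1 by a worst-case assumption, and to treat general losses or sparse coefficients.

## A Proofs

### A.1 Proof of Theorem 1

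We first record how to compare profiles.

**Lemma 1.** *Let $0<\omega\le1/4$. Suppose that $\int f^2$ and $\int g^2$ are within $\omega$ of one, and that $|W_f-W_g|\le\omega$ on $[\omega,1/\omega]$. Then $\operatorname{dist}(T_f,T_g)=O(\sqrt\omega)$. Also, dividing a measure by $1+\omega$ changes a profile by at most $\omega$ pointwise.*

*Proof.* Let $t\in[\sqrt\omega,1/\sqrt\omega]$. Values $\lambda>1/\omega$ give $W(\lambda)-\lambda t<0$. Replacing $\lambda<\omega$ by $\omega$ loses at most $\omega t\le\sqrt\omega$. This proves the first claim. The rescaled profile is $T((1+\omega)t)$, and convexity gives $0\le T(t)-T((1+\omega)t)\le\omega$. ∎

The next lemma is the main step.

**Lemma 2.** *Let $X$ be $\delta$-trap-free. Suppose that $r=v+\gamma+\eta$, where $v\in V$, $1/2\le\|v\|_{\mathsf P}\le1$, $\|\gamma\|_0\le o$ and $\mathcal E\le h^8o$. Then some $u\in\mathcal D(r)$ satisfies $|u^Tv|\ge h^4\|v\|_2$.*

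*Proof.* Suppose that no such $u$ exists. We construct a trap.

**Step 1: calibrated weights.** Put $a=v^2/\|v\|_{\mathsf P}^2$. The relative entropy $\mathsf P\{a\log(a/m)\}$ is nonnegative, and is at most $\log n$ at the root. Hoeffding's lemma gives
$$
\log\mathsf P(me^{hc})\le h\mathsf P(cm)+h^2/2 .
$$
Passing to a child with $\mathsf P\{c(a-m)\}>h$ therefore lowers the entropy by more than $h^2/2$. So at some node of the tree, none of the vectors $c$ in step 3 satisfies this inequality. Fix that node. Then
$$
\sum_B|\mathsf P\{1_B(a-m)\}|\le h,\qquad \mathsf P\{c^*(m-a)\}\le h. \tag{5}
$$

**Step 2: a covariance with the right diagonal.** Suppose that $\Phi(c^*)>3h$. Then $\operatorname{tr}(H_{c^*})_+\le h^{-6}$, so at most $h^{-7}$ eigenvalues exceed $h$. By (5),
$$
v^TH_{c^*}v/\|v\|_2^2=\mathsf P(c^*a)>2h .
$$
Since $\|H_{c^*}\|_2\le1$, the corresponding eigenvectors carry more than a share $h$ of $\|v\|_2^2$. One of them has squared correlation above $h^8$ with $v$, a contradiction.

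Hence $\max\Phi\le4h$. Note that
$$
h^6\operatorname{tr}(H_c)_+=\max_{0\preceq\Sigma\preceq h^6H}\sum_ic_i\Sigma_{ii}.
$$
By the minimax theorem, there is a matrix $\Sigma$ with
$$
0\preceq\Sigma\preceq h^6H,\qquad \mathsf P|m-d|\le4h,\quad\text{where }d_i=o\Sigma_{ii}. \tag{6}
$$

**Step 3: rounding the error.** Let $S$ be the support of $\gamma$, and put $A=S\cup\{|r|>h^2\}$. Fewer than $o$ entries of $\eta$ exceed $h^2/2$ in magnitude, and at most $4h^{-4}o$ entries of $v$ do. Thus $\mathsf P1_A\le6h^{-4}$. Splitting $A$ into blocks of at most $o$ rows gives $\|\eta1_A\|_{\mathsf P}\le3h^2$.

We have the identity
$$
r1_{\{|r|\le h^2\}}=v1_{A^c}+\eta-\eta1_A+r1_{S\cap\{|r|\le h^2\}} .
$$
So the recorded vector $H(r1_{\{|r|\le h^2\}})$ is within $5h^2$ of $H(v1_{A^c})$ in $\|\cdot\|_{\mathsf P}$. Its norm is $O(1)$, and its $\mathsf P$-inner product with $v$ is therefore $O(h^4)$. It follows that $\|v1_{A^c}\|_{\mathsf P}=O(h)$.

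Put $S'=S\cup\{|r|>1/h\}$. Markov's inequality gives
$$
\mathsf P1_{S'}\le1+h^2\|(v+\eta)1_A\|_{\mathsf P}^2\le1+4h^2 .
$$
Define $v'=v$ on $S'$ and $v'=0$ on $A^c$. On the remaining rows of each cell, let $v'$ equal one fixed residual from that cell. On those rows, $|v-v'|\le|\eta|+h|v+\eta|$. Hence $\|v-v'\|_{\mathsf P}=O(h)$, and $v'$ is constant on $B\setminus S'$ for every cell $B$.

Let a bar denote averaging within cells. Since every $H1_B$ was recorded,
$$
\|\bar v\|_2^2=\sum_B\frac{(v^TH1_B)^2}{|B|}\le h^{-3}h^8\|v\|_2^2 .
$$
Put $\xi=v'-\overline{v'}$. Then $\|\xi-v\|_{\mathsf P}=O(h)$. Within each cell, $\xi$ has mean zero and is constant outside $S'$.

Divide $v,v',\xi$ by $\|v\|_{\mathsf P}$, so that now $a=v^2$. Put $s^2=\overline{\xi^2}$. By (5) and Cauchy–Schwarz,
$$
\mathsf P|s^2-\bar m|\le\mathsf P|\xi^2-v^2|+h=O(h). \tag{7}
$$

**Step 4: comparing Gaussian perturbations.** Fix $\theta$ and $\lambda\in[h^{1/2},h^{-1/2}]$. For vectors $x$ and $w\ge0$, define
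$$
\Psi(x,w)=\mathsf P\,\mathbb E\{(x\cos\theta+\sqrt w\,Z\sin\theta)^2\wedge\lambda\}.
$$
The map $x\mapsto|x|\wedge\sqrt\lambda$ is 1-Lipschitz, so
$$
|\Psi(x,w)^{1/2}-\Psi(x',w')^{1/2}|\le\|x-x'\|_{\mathsf P}+(\mathsf P|w-w'|)^{1/2}. \tag{8}
$$
The same inequality holds on any subset of rows. All values of $\Psi$ below are $O(1)$. By (6)–(8),
$$
\Psi(v,d)=\Psi(v',m)+O(\sqrt h),\qquad \Psi(v',\bar m)=\Psi(\xi,s^2)+O(\sqrt h).
$$

To compare $\Psi(v',m)$ with $\Psi(v',\bar m)$, split the rows into four sets.

- Where $m>1/h$, the mass is at most $h$. The difference is at most $\lambda h\le\sqrt h$.
- Where $h^5<m\le1/h$, we have $|m-\bar m|\le hm$. By (8), the difference is $O(\sqrt h)$.
- On $A\cap\{m\le h^5\}$, the integral of $|m-\bar m|$ is at most $6h$. Again (8) gives $O(\sqrt h)$.
- On $A^c\cap\{m\le h^5\}$, we have $v'=0$. For $w=m$ or $\bar m$, the integrand is $w\sin^2\theta+O(wh^5/\lambda)$. The integrals of $m$ and $\bar m$ agree on $\{m\le h^5\}$, so they differ by at most $6h$ on this set. The difference is $O(h)$.

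Consequently,
$$
\Psi(v,d)=\Psi(\xi,s^2)+O(\sqrt h). \tag{9}
$$
For $\lambda=\infty$, both sides equal $1+O(h)$.

**Step 5: realizing the profiles in $V$.** Let $g\sim N(0,I_n)$ and
$$
z=v\cos\theta+\sqrt o\,\Sigma^{1/2}g\sin\theta\ \in V .
$$
Then $\mathbb EW_z(\lambda)=\Psi(v,d)$. By (6), $W_z(\lambda)^{1/2}$ is an $h^3$-Lipschitz function of $g$. The Gaussian Poincaré inequality bounds its variance by $h^6$, which gives
$$
\mathbb E|W_z(\lambda)-\mathbb EW_z(\lambda)|=O(h^3).
$$

Take a geometric grid of ratio $1+h$ in $[h^{1/2},h^{-1/2}]$ and add $\lambda=\infty$. The grid has $O(h^{-2})$ points, so some realization of $z$ has deviation $O(h)$ at all of them. The bound extends between grid points because $W(\lambda)\le W(\lambda')\le(\lambda'/\lambda)W(\lambda)$ for $\lambda\le\lambda'$. By (9) and Lemma 1, $T_z$ is within $O(h^{1/4})$ of the profile of $\xi\cos\theta+sZ\sin\theta$.

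Finally, make each cell with $s>0$ a type. Give it mass $\mathsf P1_B/(1+4h^2)$ and the empirical law of $\xi$ on $B$. Let $a_B$ be the common value on $B\setminus S'$, or any value if that set is empty. After normalizing the total variance, this is a trap of mass at most $n/o$, and it does not depend on $\theta$.

By Lemma 1, each $T_\theta$ is within $O(h^{1/4})\le\delta$ of a profile from $V$. This contradicts trap-freeness. ∎

We now prove the theorem. Put $G(b)=F(b)-\|\eta\|_2^2$ and $v=X(\beta^*-b)$. Choosing $\gamma=\gamma^*$ in (2) gives
$$
G(b)\le2\|v\|_2^2+\mathcal E. \tag{10}
$$
For the optimal $\gamma$, put $\Delta=\gamma^*-\gamma$ and $w=v+\Delta$. Since $\|\Delta\|_0\le2o$, $\mathrm{RIP}(2,\delta)$ gives
$$
\|w\|_2^2\ge\delta\max(\|v\|_2^2,\|\Delta\|_2^2).
$$
Hence $|\eta^Tw|\le\sqrt{3\mathcal E/\delta}\,\|w\|_2$, and
$$
G(b)=\|w\|_2^2+2\eta^Tw\ge\frac\delta2\max(\|v\|_2^2,\|\Delta\|_2^2)-\frac{6\mathcal E}\delta. \tag{11}
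$$

We claim that
$$
G(\beta^{(k)})\le\max(A_k,\,16h^{-8}\mathcal E).
$$
This holds for $k=0$. If $A_k\le16h^{-8}\mathcal E$, it passes to $k+1$ because $F$ never increases.

Otherwise, (11) gives $\|v\|_2\le R$ at $\beta^{(k)}$. At any point with $\zeta R<\|v\|_2\le R$, choose an allowed $R'$ with $R'/2\le\|v\|_2\le R'$. Then
$$
\mathcal E\le h^8A_k/16=h^8\zeta^2R^2\le h^8R'^2,
$$
so Lemma 2 applies to the scaled residual. It supplies a move that lowers $\|v\|_2^2$ by at least $(h^4\zeta R)^2$.

Some reachable point therefore has $\|v\|_2\le\zeta R$. By (10), its value of $G$ is at most $A_k/8+\mathcal E\le A_{k+1}$. This proves the claim, and (11) gives (4).

Each stage searches a tree of constant depth and polynomial branching, which gives the running time. ∎

### A.2 Proof of Theorem 2

**Construction.** Fix a small $\tau>0$, depending on the trap and $\delta$. Put $n=\lfloor(1-2M\tau)Mo\rfloor$, so that $n\ge3o/2$ for large $o$. Draw $w$ uniformly from the unit sphere of $\mathbb R^p$. Given $w$, generate the rows independently as follows.

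Choose type $j$ with probability $\nu_j/M$. Let $U,U'$ be independent and uniform on $[-1,1]$, and set
$$
\tilde\xi=\begin{cases}
\xi_j+\tau^2U&\text{with probability }1-\tau,\\
-(1-\tau)\tau U+\sqrt{3\{s_j^2-(1-\tau)\tau^2U^2\}}\;U'&\text{with probability }\tau .
\end{cases}
$$
Direct calculation gives
$$
\mathbb E(\tilde\xi\mid j,U)=0,\qquad \mathbb E(\tilde\xi^2\mid j,U)=s_j^2. \tag{12}
$$
With independent $g\sim N(0,I_p)$ and $\eta\sim N(0,\sigma^2)$, put
$$
x=\tilde\xi w+s_j(I-ww^T)g,\qquad y=a_j+\tau^2U+\eta .
$$
This defines $\mathbb P$. To obtain $\mathbb Q$, use $x=s_jg$ instead.

We use two standard bounds (Vershynin, 2018). For $p\le n$, each holds with probability at least $1-2e^{-p}$.

- Empirical probabilities over a class of VC dimension $O(p)$ have uniform error $O(\sqrt{p/n})$.
- The sample second-moment matrix of i.i.d. sub-Gaussian vectors has operator-norm error $O(\sqrt{p/n})$, with a constant depending on the sub-Gaussian scale.

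Below, constants may depend on the trap.

**Part a).** Take $\beta^*=w$ and $\gamma_i^*=a_j+\tau^2U-\tilde\xi$. A row is an outlier with probability at most $\tau+1/M$. The expected count is at most $(1-M\tau)o$, so $\|\gamma^*\|_0\le o$ with probability tending to one.

Let $b$ be a unit vector, with its sign chosen so that $b^Tw=\cos\theta\ge0$. Then $x^Tb$ has the law of $\tilde\xi\cos\theta+s_jZ\sin\theta$, which is within $O(\sqrt\tau)$ of $f_\theta$ in $L^2$. Also $n/o=M+O(\tau)$.

Apply the VC bound to the sets $\{(x^Tb)^2>u\}$ and integrate over $0\le u\le\lambda$. Together with the second-moment bound, this gives, uniformly in $b$ and $\lambda$,
$$
|W_{Xb}(\lambda)-W_{f_\theta}(\lambda)|=O(\sqrt\tau+\lambda\sqrt{p/n}),\qquad
\|Xb\|_{\mathsf P}^2=1+O(\tau+\sqrt{p/n}).
$$
For small $\tau$ and $c_0$, Lemma 1 proves a).

**Part b).** Under $\mathbb P$, the assumed accuracy gives $F(\hat\beta)\le(2B+4)n\sigma^2$, outside an event of vanishing probability.

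Under $\mathbb Q$, the density of $y$ given $(j,x)$ is at most $1/(2\tau^2)$. Every slab $\{|y-x^Tb|\le\tau^2/12\}$ thus has probability at most $1/12$. For small $c_0$, with probability tending to one, no such slab contains more than $n/6$ observations. Since $n-o\ge n/3$, we obtain
$$
\min_bF(b)\ge n\tau^4/864 .
$$
Choose $\sigma$ with $(2B+4)\sigma^2<\tau^4/864$.

**Part c).** Revealing the types only enlarges the class of statistics. The likelihood ratio of one row then has the form $L_w=\ell(j,y,x^Tw/s_j)$.

Given $j$, the variable $\tilde\xi$ has bounded support and bounded density. Write $\varphi_\sigma$ for the noise density. The density of $y$ given $(j,\tilde\xi)$ is at most $\max_{|u|\le1}\varphi_\sigma(y-a_j-\tau^2u)$. Its density given $j$ is at least the corresponding minimum. The square of the maximum divided by the minimum is integrable. Hence $\chi=\mathbb E_{\mathbb Q}L_w^2-1$ is finite, and it does not depend on $p$.

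By (12), the Hermite expansion of $\ell-1$ in its last argument starts at degree three. Therefore
$$
|\mathbb E_{\mathbb Q}(L_wL_{w'})-1|\le\chi|w^Tw'|^3 .
$$
Project the full likelihood ratio, minus one, onto statistics of row degree at most $D$. By the Hoeffding decomposition, the squared norm of this projection is
$$
\sum_{d=1}^D\binom nd\,\mathbb E_{w,w'}\{\mathbb E_{\mathbb Q}(L_wL_{w'})-1\}^d
\le\sum_{d=1}^D\Big(\frac{3^{3/2}e\,\chi n\sqrt d}{p^{3/2}}\Big)^d .
$$
Here $w,w'$ are independent, and we used $\mathbb E|w^Tw'|^q\le(q/p)^{q/2}$ for $q\ge2$.

For $D\le c_1p^3/o^2$ with $c_1$ small, every base in the last sum is at most $1/2$. The sum is then $O(\chi n/p^{3/2})$, which tends to zero. Cauchy–Schwarz proves c). ∎

### A.3 Proof of Corollary 1

For i), take $2\delta<\min\{\operatorname{gap}(\mathcal C),\inf_{\mathcal C}T(2)\}$. Every $\mathcal C^\delta$-regular design satisfies $\mathrm{RIP}(2,\delta)$. By the triangle inequality it is also $\delta$-trap-free.

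For ii), we may assume that $\delta$ is small. Choose a trap whose profiles all lie within $\delta/2$ of $\mathcal C$. Then $T_0(2)>0$, so its mass exceeds two. Apply Theorem 2 with $\delta/2$. ∎

### A.4 Proofs of Theorem 3 and Remark 2

**Part a).** If $\varepsilon>\varepsilon^\#$, take $\delta<\min(\varepsilon-\varepsilon^\#,1/t)$. A $\delta$-trapped design would give a trap with $\inf_\theta T_\theta(t)\ge\varepsilon-\delta>\varepsilon^\#$, which is impossible. Moreover, $\mathrm{RIP}(t,\varepsilon)$ implies $\mathrm{RIP}(2,\delta)$.

If $\varepsilon<\varepsilon^\#$, choose a trap of mass at most $N$ with $\inf_\theta T_\theta(t)>\varepsilon$. Its mass exceeds $t$, and Theorem 2 applies with a small $\delta$.

**Part c).** Fix one type, omit its index, and put $q=\Pr(\xi\ne a)$. Since $a=\mathbb E\{(a-\xi)1_{\xi\ne a}\}$, Cauchy–Schwarz gives
$$
(1-q)a^2\le qs^2. \tag{13}
$$
Let $K=\sqrt{2\pi e}$ and $b^2=1/(1+K\vartheta)$. For $\lambda>0$, define
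$$
g(x)=\mathbb E\{(x+bsZ)^2\wedge\lambda\}.
$$
This function is smooth and even, with $g(0)\le b^2s^2$.

We bound $g''$ in two ways. Since $(x^2\wedge\lambda)-x^2$ is concave, $g''\le2$. Differentiating the Gaussian density gives
$$
g''\le\frac{\lambda\,\mathbb E(Z^2-1)_+}{b^2s^2}=\frac{2\lambda}{Kb^2s^2}.
$$
Average these bounds with weights $b^2$ and $1-b^2=K\vartheta b^2$. This yields
$$
g(a)\le b^2(s^2+a^2)+\vartheta\lambda a^2/s^2 .
$$
By (13),
$$
\mathbb E\{(\xi+bsZ)^2\wedge\lambda\}\le(1-q)g(a)+q\lambda\le b^2s^2+tq\lambda .
$$
Sum over types with weights $\nu_j$, and take $\tan\theta=b$. Then
$$
T_\theta(t)\le\frac{b^2}{1+b^2}=\frac1{2+K\vartheta}.
$$

**Part b), upper bound.** Consider a trap of mass $M\le N$. We may assume $M>t$, since otherwise $T_\theta(t)=0$. Put $\alpha=1-t/M\le1-t/N$, and draw type $j$ with probability $\nu_j/M$.

By Markov's inequality, with probability at least $1/6$ we have both $q_j\le3/(2M)\le3/4$ and $s_j^2\le6/M$. For these types, (13) gives $a_j^2\le6s_j^2/M$.

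Take $\tan\theta=M^{-1/2}$ and restrict to the event $\xi_j=a_j$. With $c_2=\varphi(1+\sqrt6)/12$, we obtain
$$
\Pr(|f_\theta|\le\sqrt6\,x/M)\ge c_2x,\qquad 0<x\le1 .
$$
If $\alpha\le c_2$, set $x=\alpha/c_2$. The mass retained after trimming is $\alpha M$, so
$$
T_\theta(t)\le\alpha M\cdot6x^2/M^2\lesssim\alpha^3/t .
$$
If $\alpha>c_2$, part c) gives $\inf_\theta T_\theta(t)\le1/t\lesssim\alpha^3/t$.

**Part b), lower bound.** Use one type of mass $M=\min(N,2t)$. Let $a=\{M(M-1)\}^{-1/2}$ and
$$
\Pr(\xi=a)=1-1/M,\qquad \Pr\{\xi=-(M-1)a\}=1/M. \tag{14}
$$
Given $\xi$, the variable $f_\theta$ is normal, possibly degenerate, with second moment at least $M^{-2}$.

A normal variable $Y$ with $\mathbb EY^2=1$ satisfies $\Pr(|Y|\le x)\le Cx$ for an absolute $C$. Indeed, its density on $[-1/2,1/2]$ is uniformly bounded, because either its standard deviation is at least $1/2$ or its mean has magnitude at least $\sqrt3/2$.

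Take $\alpha=1-t/M$ and $x=\alpha/(2C)$. At least $\alpha M/2$ of the retained mass has $|f_\theta|>x/M$. Thus, for every $\theta$,
$$
T_\theta(t)\gtrsim\alpha^3/M\gtrsim(1-t/N)^3/t .\qquad∎
$$

**Remark 2.** Use the trap (14) with large $M$. Jensen's inequality gives
$$
\int|f_\theta|\ge\max\big\{2\sqrt{1-1/M}\,\cos\theta,\ \sqrt{2M/\pi}\,\sin\theta\big\}.
$$
The minimum of the right side over $\theta$ tends to two as $M\to\infty$. Fix $M$ so that it exceeds $\kappa$.

For any $f$,
$$
\frac{\int|f|}{(\int f^2)^{1/2}}=\int_0^\infty\sqrt{-T_f'(t)}\,dt .
$$
Convergence of convex functions implies almost-everywhere convergence of their derivatives. By Fatou's lemma, this functional is lower semicontinuous in the profile. The path $\{T_\theta\}$ is compact, so the functional exceeds $\kappa$ on some $\delta$-neighborhood of it. For a vector $v$, the functional equals $\|v\|_1/(\sqrt o\,\|v\|_2)$. Theorem 2 completes the proof. ∎
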